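# Minimal control time for reaction-diffusion systems under a single unilateral constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We control a constant-coefficient system of heat equations while bounding from below, by $-M$, a single linear combination of its components, and only in a ball away from the control region. Under a Kalman observability condition, bounded data that differ in the ball are still separated by a positive minimal time. For controllable systems this time is of order $1/\log M$ as $M\to\infty$.

Assume next that the controllability rank condition holds at all complex frequencies and, in dimension one, that the control acts on both sides of the ball. Then the observability condition is also necessary. Moreover, as $M\to0$, the null control time is equivalent to $\Lambda^{-1}\log(1/M)$, provided that a rate $\Lambda$, independent of the actuators, is positive. We prove this for any diffusion matrix, for data near a constant eigenvector on which the combination is positive. For cooperative systems with equal diffusivities and a nonnegative combination, we prove it for all bounded nonnegative data that the combination detects in the ball. For the $\ell$-th species of a cascade of heat equations and a ball of radius $R$ in $\mathbb R^d$, the number $R\sqrt\Lambda$ is the $\ell$-th positive zero of $J_{d/2-1}J_{d/2}$.

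## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a smooth bounded domain, and let $\omega\subset\Omega$ be open and nonempty. Given real matrices $A,D$ of size $n\times n$ and $B$ of size $n\times m$, consider

$$
\begin{cases}
\partial_tY-D\Delta Y=AY+BU\mathbf 1_\omega&\text{in }(0,T)\times\Omega,\\
\partial_{\vec n}Y=0&\text{on }(0,T)\times\partial\Omega,\\
Y(0)=Y^0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Throughout, $D\xi\cdot\xi>0$ for all $\xi\in\mathbb R^n\setminus\{0\}$, controls are square integrable, and data belong to $L^\infty(\Omega)^n$. We write $L=D\Delta+A$, and $e^{tL}$ for the associated Neumann semigroup.

Lissy and Moreau [9] studied (1.1) with a lower bound on every component at every point. A model may call for much less, for instance when only one unknown is a concentration, or when only one zone has to be protected. This suggests the following question: *does one inequality on a small ball slow down the whole system, and by how much?*

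Fix $c\in\mathbb R^n\setminus\{0\}$ and an open ball $\mathcal O$ of radius $R$, centred at the origin, whose closure $K$ lies in $\Omega\setminus\overline\omega$. Our only constraint is

$$c\cdot Y\ge-M\quad\text{in }(0,T)\times\mathcal O.\tag{1.2}$$

Lohéac, Trélat and Zuazua [11] discovered that a unilateral constraint creates a waiting time for the heat equation. Extensions cover semilinear [15], quasilinear [13] and fractional [4] equations. The closest result is [9, Theorem 2.12], which asserts a positive minimal time for (1.1) when all components are bounded below. In these works, large-time controllability is typically obtained by a staircase argument, in the spirit of [5]. We know of no waiting time theorem for a partial constraint such as (1.2), and of no exact asymptotics of the corresponding minimal time.

The difficulty is that $c\cdot Y$ solves an equation of order $2n$ in space, which has no maximum principle. The proof in [9] isolates one scalar equation and regards the other components as a given source. That source depends on the control, and (1.2) gives no immediate bound on it.

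We use instead the spherical means of the Laplace transform of the state. Up to a bounded error, they lie in a finite-dimensional space, where a lower bound implies an upper bound. For positive solutions of general equations, $L^1$ bounds of this kind go back to Kondrat'ev and Eidel'man [8]. To construct controls, we build a staircase whose steps are solutions with *different exponential rates*. For equal diffusivities, a positivity-preserving symmetry of the radial system shows that this construction is asymptotically optimal.

Section 2 states the results. Section 3 treats the waiting time and Section 4 the sharp asymptotics. Section 5 lists open problems.

## 2. Main results

Let $\tilde Y=e^{tL}Y^0$, and let $Y^{\rm f}=e^{tL}Y^{{\rm f},0}$ be a target trajectory. We denote by $\bar T_M(Y^0,Y^{\rm f})\in[0,\infty]$ the infimum of the times $T$ for which some control achieves both $Y(T)=Y^{\rm f}(T)$ and (1.2).

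Write $[A|B]=(B,AB,\dots,A^{n-1}B)$, and use a star for transposition. We need three conditions.

- **(K)** $\operatorname{rank}[A-\mu D|B]=n$ for every Neumann eigenvalue $\mu$ of $-\Delta$.
- **(C)** $\operatorname{rank}[A+sD|B]=n$ for every $s\in\mathbb C$, and every component of $\Omega\setminus K$ meets $\omega$.
- **(O)** $\operatorname{rank}[A^*+sD^*|c]=n$ for at least one $s\in\mathbb C$.

Condition (K) characterizes unconstrained controllability to trajectories [1, 9, 10], and (C) implies it. For $D=I_n$ the two rank conditions coincide. The geometric part of (C) is automatic when $d\ge2$.

### 2.1. Waiting time

**Theorem 2.1.** *Let $W=Y^0-Y^{{\rm f},0}$, and assume one of the following:*

*(a) for some $k\ge0$, the distribution $c\cdot L^kW$ is not zero in $\mathcal O$;*

*(b) condition (O) holds and $W$ is not a.e. zero in $\mathcal O$.*

*Then there is $\gamma>0$ such that*

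$$\bar T_M(Y^0,Y^{\rm f})\ge\frac{\gamma}{\log(2+M)}\qquad\text{for all }M\ge0.$$

*If (K) holds, there is also $\gamma'$ such that $\bar T_M(Y^0,Y^{\rm f})\le\gamma'/\log M$ for large $M$.*

There is no sign condition on $A$, $c$ or the data, and $D$ need not be diagonal. The constrained quantity may even have the same initial value on both trajectories. Taking coordinate vectors for $c$ gives a quantitative form of [9, Theorem 2.12] for bounded data that differ in $\Omega\setminus\overline\omega$.

Neither half of (b) can be removed.

**Theorem 2.2.** *Assume (C).*

*(i) If $W=0$ a.e. in $\mathcal O$, then $\bar T_M(Y^0,Y^{\rm f})=0$ for all large $M$.*

*(ii) If (O) fails, there is a smooth $Y^0$, not identically zero in $\mathcal O$, such that $\bar T_M(Y^0,0)=0$ for all $M>0$.*

### 2.2. Sharp asymptotics of the null control time

With $(a)_i=a(a+1)\cdots(a+i-1)$, set

$$b_i(r)=\frac{r^{2i}}{4^i\,i!\,(d/2)_i},\qquad \mathbf j(r,G)=\sum_{i\ge0}b_i(r)G^i,\qquad G_\lambda=D^{-1}(\lambda I_n-A).$$

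Since $\Delta b_{i+1}(|x|)=b_i(|x|)$, the function $e^{\lambda t}\mathbf j(|x|,G_\lambda)w$ solves $\partial_tY=LY$ in the whole space, for every $w\in\mathbb R^n$. Define

$$E_\lambda=\{r\mapsto c\cdot\mathbf j(r,G_\lambda)w:\ w\in\mathbb R^n\},$$

$$S=\{\lambda\in\mathbb R:\ E_\lambda\text{ contains a function that is positive on }[0,R]\}.$$

The set $S$ is open, and Lemma 3.4 shows that it is bounded below. It does not depend on $\Omega$, $\omega$ or $B$.

**Theorem 2.3 (General diffusion).** *Assume (C). Let $v\in\mathbb R^n$ satisfy $Av=\rho v$ and $c\cdot v>0$. Then $\rho\in S$. Let $-\Lambda$ be the left endpoint of the component of $S$ containing $\rho$. There is $\delta>0$ such that, whenever $\|Y^0-v\|_{L^\infty}\le\delta$,*

$$
\begin{cases}
\bar T_\varepsilon(Y^0,0)\sim\Lambda^{-1}\log(1/\varepsilon)\ \text{ as }\varepsilon\to0&\text{if }\Lambda>0,\\
\bar T_\varepsilon(Y^0,0)=+\infty\ \text{ for small }\varepsilon&\text{if }\Lambda<0.
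\end{cases}\tag{2.1}
$$

Recall that $A$ is quasipositive if its off-diagonal entries are nonnegative.

**Theorem 2.4 (Case $D=I_n$).** *Assume (C), $D=I_n$, $A$ quasipositive and $c\ge0$. Then $S$ is a half-line $(-\Lambda,+\infty)$. Moreover, (2.1) holds for every $Y^0\ge0$ such that $c\cdot A^kY^0$ is not a.e. zero in $\mathcal O$ for some $k\ge0$.*

Let $\kappa_1<\kappa_2<\cdots$ be the positive zeros of the product of Bessel functions $J_{d/2-1}J_{d/2}$.

**Theorem 2.5 (Value of the rate).** *Let $D=I_n$, $\ell=\operatorname{rank}[A^*|c]$ and $\Lambda=-\inf S$.*

*(i) If $A-aI_n$ is nilpotent, then $\Lambda=\kappa_\ell^2/R^2-a$.*

*(ii) For every $A$, we have $R^2\Lambda\to\kappa_\ell^2$ as $R\to0$.*

**Example 2.6.** Consider the cascade

$$\partial_ty_1-\Delta y_1=u\mathbf 1_\omega,\qquad\partial_ty_i-\Delta y_i=y_{i-1}\quad(2\le i\le n),$$

with the geometry of (C), and require only $y_\ell\ge-\varepsilon$ in $\mathcal O$. If $Y^0\ge0$ and one of $y_1^0,\dots,y_\ell^0$ is not a.e. zero in $\mathcal O$, then

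$$\bar T_\varepsilon(Y^0,0)\sim\frac{R^2}{\kappa_\ell^2}\log\frac1\varepsilon .$$

So the constraint costs less when it bears on a species farther from the control. For $d=1$ we have $\kappa_\ell=\ell\pi/2$. In that case $\Lambda$ is the $\ell$-th Dirichlet eigenvalue of $\mathcal O$, and constraining $y_\ell$ instead of $y_1$ divides the time asymptotically by $\ell^2$.

**Remark 2.7.** The definition of $\Lambda$ imitates that of the principal eigenvalue through positive solutions [3]. Real eigenvalues also appear as obstructions to controllability under conic constraints in [2] and [15, Section 4]. The numbers $\kappa_\ell$ occur in a dual extremal problem, on zeros of Hankel transforms of positive measures, studied by Gorbachev, Ivanov and Tikhonov [6, Section 5] following Logan.

**Remark 2.8.** Theorem 2.8 of [9] states that every nonnegative trajectory, zero included, can be reached with $Y\ge-\varepsilon$. That statement needs a growth restriction on $A$. Indeed, adding $aI_n$ to the coupling matrix of Example 2.6, with $a>\kappa_\ell^2/R^2$, gives $\Lambda<0$. The exponential rescaling in its proof turns the bound $-\varepsilon$ into $-\varepsilon e^{\lambda t}$. We do not use that theorem.

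## 3. Proofs of Theorems 2.1 and 2.2

We begin with some standard facts. First, $e^{tL}$ is bounded on $L^\infty(\Omega)^n$, locally uniformly in $t\ge0$. To see this, write

$$e^{tD\Delta}=\frac1{2\pi i}\oint e^{tz\Delta}(z-D)^{-1}dz$$

along a contour in the right half-plane. Then use the Gaussian bounds for complex times [14, Chapters 6 and 7], and treat $A$ as a bounded perturbation.

Second, we recall the cost of control from [9, Proposition 3.1]; see also [10].

**Proposition 3.1.** *Assume (K). For $0<\tau\le1$, every $W\in L^2(\Omega)^n$ can be driven to zero in time $\tau$ by a control with $\|U\|_{L^2}\le Ce^{C/\tau}\|W\|_{L^2}$.*

Third, let $P(\lambda,s)=\det(\lambda I_n-sD-A)$. By Cramer's rule, $P(\partial_t,\Delta)$ annihilates each component of a local solution of $\partial_tZ=LZ$. This operator is semi-elliptic, since $\det(i\tau I_n+|\xi|^2D)\ne0$ for real $(\tau,\xi)\ne0$. Its solutions are therefore smooth, Gevrey of order 2 in $t$, and analytic in $x$ [7, Sections 11.1 and 11.4]. Precisely, for open sets $Q'\Subset Q$ and solutions $z\in L^1(Q)$,

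$$\sup_{Q'}|\partial_t^k\partial_x^\alpha z|\le N^{1+k+|\alpha|}\,k!^2\,\alpha!\,\|z\|_{L^1(Q)}.\tag{3.1}$$

Baire's theorem, applied in the Banach space of integrable solutions, allows $N$ to be chosen independently of $z$.

For a source $F\in L^2$, let $Z_F$ be the Neumann solution of $\partial_tZ-LZ=F$ that vanishes for $t\le0$. If $F$ vanishes on a fixed neighbourhood of $K$, the energy estimate and (3.1) give

$$\|Z_F\|_{C([0,T]\times K)}\le C\|F\|_{L^2},\tag{3.2}$$

with $C$ uniform for bounded $T$. The same holds on a slightly larger ball.

Let $\mathcal M(\lambda)$ be the square matrix with rows $c^*G_\lambda^k$, $0\le k<n$, and put $p=\det\mathcal M$.

**Lemma 3.2 (Flatness).** *Condition (O) holds if and only if $p\not\equiv0$.*

*Moreover, let $Y$ solve (1.1) on $(0,1)$, and put $Z=Y-\tilde Y$ and $z=c\cdot Z$. For each open $\mathcal O_1\Subset\mathcal O$ there are constants $\theta>0$ and $C_{k,\alpha}$, independent of $Y$, such that*

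$$|\partial_t^k\partial_x^\alpha z(t,x)|\le C_{k,\alpha}\,e^{-\theta/t}\|z\|_{L^1((0,1)\times\mathcal O)}\qquad\text{on }(0,\tfrac12]\times\mathcal O_1.\tag{3.3}$$

*Under (O), $|Z(t,x)|$ satisfies a bound of the same form.*

*Proof.* Let $\mathcal H$ be the set of $(\lambda,s)\in\mathbb C^2$ for which $\lambda I_n-sD-A$ has a nonzero null vector $w$ with $c\cdot w=0$. By the Hautus test, the two coordinate projections of $\mathcal H$ are the zero sets of $p(\lambda)$ and of $\det[A^*+sD^*|c]$. Both projections have finite fibres. So (O) and $p\not\equiv0$ are each equivalent to the finiteness of $\mathcal H$.

Extend $Z$ by zero to $t<0$. It then solves $\partial_tZ=LZ$ in $(-1,1)\times\mathcal O$. Taylor's formula at $t=0$ and (3.1) bound the left side of (3.3) by $C_{k,\alpha}(4Nt)^jj!\,\|z\|_{L^1}$, for every $j\ge0$. Take $j=\lfloor(4eNt)^{-1}\rfloor$ to obtain (3.3).

Finally, $\Delta Z=D^{-1}(\partial_t-A)Z$ gives $\mathcal M(\partial_t)Z=(\Delta^kz)_{0\le k<n}$. Hence $p(\partial_t)Z$ is a finite combination of derivatives of $z$. If $p\not\equiv0$, we solve this ordinary differential equation with $Z=0$ for $t<0$ and apply (3.3). ∎

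We turn to spherical means. Denote by $V^\sharp(r)$ the mean of $V$ on the sphere $\{|x|=r\}$. On $L^\infty(0,R)$, define the positive operator

$$\mathcal If(r)=\int_0^r\sigma^{1-d}\int_0^\sigma\xi^{d-1}f(\xi)\,d\xi\,d\sigma.$$

It satisfies $\mathcal Ib_i=b_{i+1}$. For $f\in C[0,R]$ and $g\in L^\infty(0,R)$, we write $\Delta f=g$ when $f=f(0)+\mathcal Ig$. This gives a meaning to $L$ on functions of $r$.

Suppose that $V\in L^2$ solves $(\lambda-L)V=H$ near $K$, with $H$ bounded. Elliptic regularity gives $V\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and the divergence theorem gives $(\lambda-L)V^\sharp=H^\sharp$.

Let $S'\supset S$ be the set of real $\lambda$ for which $E_\lambda$ contains a nonzero function that is nonnegative on $[0,R]$. We write $f^-$ for the negative part of $f$.

**Lemma 3.3.** *If $V\in C([0,R])^n$ and $(\lambda-L)V=h\in L^\infty(0,R)^n$, then*

$$\operatorname{dist}_{L^\infty}(c\cdot V,E_\lambda)\le C_\lambda\|h\|_\infty.\tag{3.4}$$

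*If in addition $\lambda\notin S'$, then*

$$\|c\cdot V\|_\infty\le C_\lambda\big(\|(c\cdot V)^-\|_\infty+\|h\|_\infty\big).\tag{3.5}$$

*Proof.* Iterating the identity $V=V(0)+\mathcal I(G_\lambda V-D^{-1}h)$ gives

$$V=\mathbf j(\cdot,G_\lambda)V(0)-\sum_{i\ge0}G_\lambda^iD^{-1}\mathcal I^{i+1}h.$$

Since $\|\mathcal I^i\|=b_i(R)$, this proves (3.4). If $\lambda\notin S'$, the continuous function $f\mapsto\|f^-\|_\infty$ is positive on the unit sphere of the finite-dimensional space $E_\lambda$. Thus $\|f\|_\infty\le C\|f^-\|_\infty$ on $E_\lambda$, and (3.5) follows from (3.4). ∎

For a monic real polynomial $q$ of degree $\ell$, let $\mathcal E(q)$ be the space of series $\sum a_ib_i$ whose coefficients satisfy the linear recurrence with characteristic polynomial $q$. Such a series depends continuously on $q$ and $(a_0,\dots,a_{\ell-1})$, locally uniformly in $r$. We have $E_\lambda\subset\mathcal E(q)$ whenever $c^*q(G_\lambda)=0$, with equality when $q$ has minimal degree.

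**Lemma 3.4.** *The set $S'$ is bounded below.*

*Proof.* Suppose that $\lambda_k\to-\infty$ and that $f_k\in E_{\lambda_k}\setminus\{0\}$ is nonnegative on $[0,R]$. Then $f_k(r/\sqrt{|\lambda_k|})$ belongs to $\mathcal E(q_k)$, where $q_k$ is the characteristic polynomial of $G_{\lambda_k}/|\lambda_k|$. These polynomials converge to the characteristic polynomial $q$ of $-D^{-1}$.

Normalize the first $n$ coefficients and extract a subsequence. We obtain a nonzero $g=\sum a_ib_i\in\mathcal E(q)$ that is nonnegative on $[0,\infty)$. Since $|a_i|\le C^{i+1}$, termwise integration gives

$$\mu(t):=(4\pi t)^{-d/2}\int_{\mathbb R^d}e^{-|x|^2/4t}g(|x|)\,dx=\sum_{i\ge0}a_i\frac{t^i}{i!}.$$

Thus $q(\partial_t)\mu=0$. All roots of $q$ have negative real part, so $\mu$ decays exponentially. But $t^{d/2}\mu(t)$ is positive and nondecreasing, a contradiction. ∎

*Proof of Theorem 2.1.* Fix $\lambda\notin S'$. Suppose that $Y$ satisfies (1.2) and reaches the target at a time $T\le1/2$. Continue it by $Y^{\rm f}$ up to time 1. Near $K$, the function $V=\int_0^Te^{-\lambda t}Y\,dt$ solves

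$$(\lambda-L)V=Y^0-e^{-\lambda T}Y^{\rm f}(T).$$

The right side is bounded uniformly in $T$, and $c\cdot V^\sharp\ge-CM$. So (3.5) gives $\|c\cdot V^\sharp\|_\infty\le C(1+M)$. Integrating over the ball,

$$\int_0^T\!\!\int_{\mathcal O}e^{-\lambda t}(c\cdot Y+M)\le C(1+M).$$

The integrand is nonnegative, and $\tilde Y$, $Y^{\rm f}$ are bounded. Therefore $\|z\|_{L^1((0,1)\times\mathcal O)}\le C(1+M)$, where $z=c\cdot(Y-\tilde Y)$.

For $t\ge T$ we have $Y-\tilde Y=-e^{tL}W$. In case (a), choose $\zeta\in C_c^\infty(\mathcal O)$ with $\langle c\cdot L^kW,\zeta\rangle\ne0$. By (3.3),

$$|\langle c\cdot L^ke^{TL}W,\zeta\rangle|\le C(1+M)e^{-\theta/T}.$$

The left side has a positive limit as $T\to0$. In case (b), the last assertion of Lemma 3.2 gives the same inequality for $|\langle e^{TL}W,\zeta\rangle|$, where $\zeta$ is now a vector test function with $\langle W,\zeta\rangle\ne0$.

In both cases there is $T_1>0$, independent of $M$ and of the control, such that either $T\ge T_1$ or $e^{\theta/T}\le C(1+M)$. This is the lower bound.

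Under (K), Proposition 3.1 and (3.2) give, for each $T\le1$, a trajectory that reaches the target and is bounded by $Ce^{C/T}$ on $(0,T)\times K$. This is the upper bound. ∎

Call $X$ a *relaxed trajectory* if it is a Neumann solution of $\partial_tX-LX=F$, where $F\in L^2$ vanishes on a fixed neighbourhood of $K$. The next statement is a Runge approximation property, proved by the usual duality argument. It explains why the actuators play no role in (2.1).

**Proposition 3.5.** *Assume (C). Let $X$ be a relaxed trajectory on $[0,T]$ with $X(T)=0$, extended by zero afterwards. For all $\eta>0$ and $0<\tau\le1$, there is a solution $Y$ of (1.1) such that*

$$Y(0)=X(0),\qquad Y(T+\tau)=0,\qquad|Y-X|\le\eta\ \text{ on }(0,T+\tau)\times K.$$

*Proof.* Let $F_0$ be the source of $X$. Choose a slightly larger concentric closed ball $K'\subset\Omega\setminus\overline\omega$ on which $F_0$ vanishes, and put $\Omega'=\Omega\setminus K'$. For $F\in L^2((0,T)\times\Omega')^n$, extended by zero, set

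$$\Theta F=\big(Z_F|_{[0,T+\tau]\times K},\,Z_F(T)\big)\in C([0,T+\tau]\times K)^n\times L^2(\Omega)^n.$$

By (3.2), $\Theta$ is bounded. Let $\Xi$ be a continuous functional that annihilates every $\Theta(BU\mathbf 1_\omega)$. Write $\Xi(\Theta F)=\iint\Phi\cdot F$ with $\Phi\in L^2((0,T)\times\Omega')^n$.

For $\zeta\in C_c^\infty((0,T)\times\Omega')^n$, we have $\Theta(\partial_t\zeta-L\zeta)=0$. Hence $-\partial_t\Phi=(D^*\Delta+A^*)\Phi$, and $\Phi$ is smooth and analytic in $x$. On $(0,T)\times\omega$ we have $B^*\Phi=0$. Differentiating in time gives there

$$B^*(D^*\Delta+A^*)^k\Phi=0\qquad(k\ge0).$$

By (C), the maximal minors of $[A+sD|B]^*$ have no common complex zero. Bézout's identity then provides a left inverse that is polynomial in $s$. So $\Phi=0$ on $(0,T)\times\omega$. Every component of $\Omega'$ meets $\omega$, and analyticity gives $\Phi=0$.

By the Hahn–Banach theorem, $\Theta(BU\mathbf 1_\omega-F_0)$ can be made arbitrarily small. The corresponding solution is close to $X$ on $(0,T+\tau)\times K$, and its value at time $T$ is small in $L^2$. We cancel this value by a small control on $(T,T+\tau)$, using Proposition 3.1. By (3.2), the correction is small on $K$. ∎

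*Proof of Theorem 2.2.* (i) Fix a small $\tau>0$. Approximate $W$ in $L^2$ by $W'\in C_c^\infty(\Omega\setminus K)^n$ with $\|W'\|_\infty\le\|W\|_\infty$. For $T\le\tau$, the function

$$X(t)=e^{tL}W-(t/T)W'$$

is a relaxed trajectory on $[0,T]$, bounded by $C\|W\|_\infty$. We can make $\|X(T)\|_{L^2}$ as small as we wish by choosing $W'$ and $T$.

Proposition 3.1 and (3.2) then continue $X$ to zero at time $T+\tau$, with $|X|\le C\|W\|_\infty+1$ on $K$ and $C$ independent of $\tau$. Apply Proposition 3.5 with $\eta=1$, and add $Y^{\rm f}$. This gives $\bar T_M\le3\tau$ for all $M$ above a threshold independent of $\tau$.

(ii) We use a flatness expansion, as in [12]. Since $p\equiv0$, there is a nonzero real polynomial vector $w(\lambda)$ with $\mathcal M(\lambda)w(\lambda)=0$. After dividing by a power of $\lambda$, we may assume $w(0)\ne0$. By the Cayley–Hamilton theorem, $c\cdot G_\lambda^iw(\lambda)=0$ for all $i\ge0$.

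Given $T>0$, let $g$ be a Gevrey function of order $3/2$, equal to 1 near $0$ and to 0 near $T$. The series

$$X^\flat(t,x)=\sum_{i\ge0}b_i(|x|)\,\big(D^{-1}(\partial_t-A)\big)^iw(\partial_t)g(t)$$

converges locally uniformly with all its derivatives, because its $i$-th term is $O(C^i\,i!^{-1/2})$. It satisfies

$$\partial_tX^\flat=LX^\flat,\qquad c\cdot X^\flat=0,\qquad X^\flat(T)=0,\qquad X^\flat(0)=\mathbf j(|x|,G_0)w(0).$$

Fix $\chi\in C_c^\infty(\Omega)$ equal to 1 near $K$. Then $Y^0=\chi X^\flat(0)$ does not depend on $T$ and is nonzero at the origin. Apply Proposition 3.5 to $\chi X^\flat$, with $T$, $\tau$ and $\eta$ arbitrarily small. ∎

## 4. Proofs of Theorems 2.3, 2.4 and 2.5

We first construct the staircase. The following lemma makes no assumption on $B$.

**Lemma 4.1.** *Let $Av=\rho v$ with $c\cdot v>0$, and let $\Sigma$ be the component of $S$ containing $\rho$. There is $\delta>0$ with the following property. If $\|Y^0-v\|_\infty\le\delta$ and $\lambda\in\Sigma$ is negative, then, as $\varepsilon\to0$, a relaxed trajectory joins $Y^0$ to zero in time*

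$$|\lambda|^{-1}\log(1/\varepsilon)+O(1),$$

*while satisfying $c\cdot X\ge-\varepsilon$ on $K$.*

*Proof.* Note that $G_\rho v=0$, so $\mathbf j(r,G_\rho)v=v$ and $\rho\in S$.

Use Proposition 3.1 with $B=I_n$, together with (3.2). Every bounded $W$ is joined to zero in time 1 by a relaxed trajectory $X_W$ such that

$$|c\cdot X_W|\le C_0\|W\|_\infty\qquad\text{on }(0,1)\times K.\tag{4.1}$$

With $\chi$ as above, set

$$V_{\mu,w}=w+\chi\,\big(\mathbf j(|x|,G_\mu)w-w\big).$$

Then $e^{\mu t}V_{\mu,w}$ is a relaxed trajectory, and $V_{\rho,v}=v$. The set

$$\mathcal P=\{(\mu,w)\in\Sigma\times\mathbb R^n:\ c\cdot V_{\mu,w}>0\text{ on }K\}$$

is open and has nonempty convex fibres over the interval $\Sigma$. It is therefore path-connected. We build the trajectory in three stages.

1. Take $\delta=\min(1,e^\rho)\,(c\cdot v)/C_0$. The trajectory $e^{\rho t}v+X_{Y^0-v}$ joins $Y^0$ to $e^\rho v$ in time 1, with $c\cdot X\ge0$ on $K$.

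2. Choose a path in $\mathcal P$ from $(\rho,v)$ to a point $(\lambda,w)$. By compactness, $e^{\mu t}c\cdot V_{\mu,w'}\ge\beta>0$ on $[0,1]\times K$ for all points $(\mu,w')$ of the path. Subdivide the path into points with rates $\mu_0,\dots,\mu_k$ and profiles $V_0,\dots,V_k$, so that $C_0\|V_i-V_{i+1}\|_\infty\le\beta$. For $a>0$, the trajectory
$$a\big(e^{\mu_{i+1}t}V_{i+1}+X_{V_i-V_{i+1}}\big)$$
joins $aV_i$ to $ae^{\mu_{i+1}}V_{i+1}$ in time 1, with $c\cdot X\ge0$ on $K$. We thus reach a positive multiple $aV_{\lambda,w}$. Neither $a$ nor the time spent so far depends on $\varepsilon$.

3. Follow $ae^{\lambda t}V_{\lambda,w}$ until its supremum norm is at most $\varepsilon/C_0$, and finish with (4.1). ∎

*Proof of Theorem 2.3.* If $\Lambda>0$, apply Lemma 4.1 with tolerance $\varepsilon/2$, then Proposition 3.5, and let $\lambda$ decrease to $-\Lambda$. This gives

$$\limsup_{\varepsilon\to0}\frac{\bar T_\varepsilon}{\log(1/\varepsilon)}\le\frac1\Lambda.\tag{4.2}$$

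Conversely, let $Y$ reach zero at time $T$ with $c\cdot Y\ge-\varepsilon$ in $\mathcal O$. Since $\rho>-\Lambda$, we may define

$$V=\int_0^Te^{\Lambda t}Y\,dt+\frac{v}{\rho+\Lambda}.$$

Near $K$ it solves $(-\Lambda-L)V=Y^0-v$. Since $-\Lambda\notin S$, each element of $E_{-\Lambda}$ is nonpositive at some point of $[0,R]$. So (3.4) gives $\min c\cdot V^\sharp\le C\delta$. After reducing $\delta$, the constraint yields

$$\varepsilon\int_0^Te^{\Lambda t}\,dt\ge\frac{c\cdot v}{2(\rho+\Lambda)}.$$

If $\Lambda>0$, this gives $T\ge\Lambda^{-1}\log(1/\varepsilon)-C$. If $\Lambda<0$, it is impossible for small $\varepsilon$. ∎

From now on $D=I_n$. To handle data far from an eigenvector, we introduce a second positive operator on $L^\infty(0,R)$:

$$\mathcal Vf(r)=\frac12r^{2-d}\int_0^r\xi^{d-1}f(\xi)\,d\xi.$$

It satisfies $\mathcal Vb_i=(i+1)b_{i+1}$. Consequently,

$$\|\mathcal V^j\|=\frac{R^{2j}}{4^j(d/2)_j},\qquad e^{\gamma\mathcal V}\mathbf j(\cdot,G)=\mathbf j(\cdot,G+\gamma I_n).\tag{4.3}$$

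The second identity is a transmutation formula of Sonine type [16, Chapter XII].

We also have $\mathcal V1=\mathcal I1$ and $\mathcal V\mathcal I=\mathcal I\mathcal V+\mathcal I^2$. The latter is checked on the $b_i$, and extends to $L^\infty$ by polynomial approximation and dominated convergence. Thus $\Delta f=g$ implies $\Delta\mathcal Vf=\mathcal Vg+f$. By induction,

$$(\lambda-L)\mathcal V^j=\mathcal V^j(\lambda-L)-j\mathcal V^{j-1}.\tag{4.4}$$

In other words, the positive operator $t+\mathcal V$ commutes with $\partial_t-L$ on radial functions.

**Lemma 4.2.** *If $\lambda\in S'$, then $(\lambda,+\infty)\subset S$. Hence, if $S\ne\emptyset$, then $S=(-\Lambda,+\infty)$ and $S'\subset[-\Lambda,+\infty)$ for some $\Lambda\in\mathbb R$.*

*Proof.* Let $f\in E_\lambda$ be nonzero and nonnegative on $[0,R]$, and let $\gamma>0$. By (4.3), $e^{\gamma\mathcal V}f\in E_{\lambda+\gamma}$. Since $f$ is analytic, $e^{\gamma\mathcal V}f\ge\gamma\mathcal Vf>0$ on $(0,R]$. Add a small multiple of $c\cdot\mathbf j(\cdot,G_{\lambda+\gamma})c$, which is positive at $r=0$. The result is positive on $[0,R]$. The second assertion follows from Lemma 3.4 and the openness of $S$. ∎

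*Proof of Theorem 2.4.* **Upper bound.** The components $i$ with $(c^*e^A)_i>0$ are those that influence $c\cdot Y$. They form a closed subsystem, which has the same spaces $E_\lambda$. By hypothesis, $Y^0$ does not vanish identically on these components.

It suffices to construct a relaxed trajectory for this subsystem. Once it has reached zero, sources acting only on the other components drive them to zero in one more unit of time, and $c\cdot Y$ remains zero. Proposition 3.5 is then applied to the full system. So, for this construction, we may assume that all entries of $c^*e^A$ are positive.

Let $\bar Y\ge0$ be the mean value of $Y^0$, which is nonzero. The coordinate subspace on which $e^A\bar Y$ is positive is invariant under $A$ and contains the values of $Y^0$. Let $A'$ be the restriction of $A$ to it.

By the Perron–Frobenius theorem, the spectral abscissa $\rho$ of $A'$ is an eigenvalue, and no other eigenvalue has real part $\rho$. Hence, for some integer $k\ge0$,

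$$t^{-k}e^{-\rho t}e^{tA'}\to\Pi,\qquad\Pi\ge0,\quad\Pi\ne0,\quad A'\Pi=\Pi A'=\rho\Pi.$$

The vector $v=\Pi\bar Y=e^{-\rho}\Pi e^{A'}\bar Y$ is nonnegative and nonzero. It satisfies $Av=\rho v$ and $c\cdot v=e^{-\rho}c^*e^Av>0$. In particular $S\ne\emptyset$, and Lemma 4.2 gives $S=(-\Lambda,+\infty)$.

The free solution $\tilde Y=e^{tA}e^{t\Delta}Y^0$ is nonnegative, and $t^{-k}e^{-\rho t}\tilde Y(t)\to v$ uniformly. After a fixed time, it is therefore a positive multiple of a datum covered by Lemma 4.1. This gives (4.2) when $\Lambda>0$.

**Lower bound.** Fix $\lambda<-\Lambda$, so that $\lambda\notin S'$. Let $Y$ reach zero at time $T$, with $y:=c\cdot Y\ge-\varepsilon$ in $\mathcal O$. Extending by zero, we may assume $T\ge1$.

Put $\hat Y_i=\int_0^Te^{-\lambda t}t^iY^\sharp dt$. Integration by parts gives

$$(\lambda-L)\hat Y_0=(Y^0)^\sharp,\qquad(\lambda-L)\hat Y_i=i\hat Y_{i-1}\quad(i\ge1).$$

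Now define

$$V_j=\int_0^Te^{-\lambda t}(t+\mathcal V)^jY^\sharp dt=\sum_{i=0}^j\binom ji\mathcal V^{j-i}\hat Y_i.$$

Using (4.4) and the identity $(i+1)\binom j{i+1}=(j-i)\binom ji$, we find

$$(\lambda-L)V_j=\mathcal V^j(Y^0)^\sharp.$$

Since $\mathcal V$ is positive and $y^\sharp+\varepsilon\ge0$,

$$c\cdot V_j\ge\int_0^Te^{-\lambda t}t^j(y^\sharp+\varepsilon)\,dt-\eta_j,\qquad\text{where }\eta_j=\varepsilon\int_0^Te^{-\lambda t}(t+\|\mathcal V\|)^jdt.$$

In particular $\|(c\cdot V_j)^-\|_\infty\le\eta_j$. Apply (3.5) and integrate over the ball:

$$\int_0^T\!\!\int_{\mathcal O}e^{-\lambda t}t^j(y+\varepsilon)\le C\big(\eta_j+\|\mathcal V^j\|\big).\tag{4.5}$$

Here $C$ is independent of $j$, $T$, $\varepsilon$ and the control.

Suppose that there is a sequence of such trajectories along which $\varepsilon\to0$ and $\eta_j\to0$ for every fixed $j$. For $j=0$, (4.5) bounds $y$ in $L^1((0,1)\times\mathcal O)$. For $0<t_0<1$ and any $j$, it gives

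$$\limsup\|y\|_{L^1((t_0,1)\times\mathcal O)}\le Ct_0^{-j}\|\mathcal V^j\|.$$

By (4.3), the right side tends to zero as $j\to\infty$. So $y\to0$ in $L^1((t_0,1)\times\mathcal O)$.

Lemma 3.2 applies to $y-c\cdot\tilde Y$, with constants uniform along the sequence. Passing to the limit gives $|c\cdot\tilde Y|\le Ce^{-\theta/t}$ on $(0,\frac12]\times\mathcal O_1$, for each $\mathcal O_1\Subset\mathcal O$.

For $\zeta\in C_c^\infty(\mathcal O)$, the function $t\mapsto\langle c\cdot\tilde Y(t),\zeta\rangle$ is smooth up to $t=0$. Its derivatives there are $\langle c\cdot L^kY^0,\zeta\rangle$, and they must all vanish. Since $A^k=(L-\Delta)^k$, we get $c\cdot A^kY^0=0$ in $\mathcal O$ for all $k$. This contradicts the hypothesis, so no such sequence exists.

If $\Lambda>0$, this excludes $T\le\vartheta|\lambda|^{-1}\log(1/\varepsilon)$ for small $\varepsilon$, whenever $\vartheta<1$. Letting $\vartheta\to1$ and $\lambda\to-\Lambda$ gives the lower bound in (2.1). If $\Lambda<0$, choose $0<\lambda<-\Lambda$. Then $\eta_j\le C_j\varepsilon$ for all $T$, so no admissible trajectory exists for small $\varepsilon$. ∎

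*Proof of Theorem 2.5.* Let $q$ be the monic polynomial of least degree with $c^*q(A)=0$. Its degree is $\ell$. If its roots are $\alpha_1,\dots,\alpha_\ell$, then

$$E_\lambda=\mathcal E\Big(\prod_{i=1}^\ell(s-\lambda+\alpha_i)\Big).\tag{4.6}$$

(i) All the $\alpha_i$ equal $a$. So $E_\lambda$ is spanned by the functions $\partial_s^i\mathbf j(r,s)$, $i<\ell$, evaluated at $s=\lambda-a$.

Take $\lambda=a-\kappa_\ell^2/R^2$, and use the variable $\xi=\kappa_\ell r/R\in[0,\kappa_\ell]$. Put

$$u(\xi)=\mathbf j(\xi,-1)=\Gamma(d/2)(2/\xi)^{d/2-1}J_{d/2-1}(\xi),\qquad u_1=\xi u'.$$

Then $E_\lambda$ is spanned by $(\xi\partial_\xi)^iu$, $i<\ell$. Bessel's equation reads $\xi u_1'=(2-d)u_1-\xi^2u$. By induction, $E_\lambda$ is therefore spanned by the first $\ell$ terms of the list

$$u,\quad u_1,\quad\xi^2u,\quad\xi^2u_1,\quad\xi^4u,\quad\dots$$

The positive zeros of $u_1$ are those of $J_{d/2}$. The positive zeros of $u$ and $u_1$ are simple and interlace [16, Chapter XV]. With $\kappa_0=0$, the number $\kappa_i$ is thus a zero of $u$ for odd $i$, and of $u_1$ for even $i$.

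Let $(\phi,\psi)=(u,u_1)$ if $\ell$ is odd, and $(\phi,\psi)=(u_1,u)$ if $\ell$ is even. The elements of $E_\lambda$ are the functions

$$f=p_1(\xi^2)\phi+p_2(\xi^2)\psi,\qquad\deg p_1\le\lceil\ell/2\rceil-1,\quad\deg p_2\le\lfloor\ell/2\rfloor-1,$$

where $p_2=0$ if $\ell=1$.

The function $\phi$ has exactly $\lceil\ell/2\rceil-1$ zeros in $(0,\kappa_\ell)$. Take $p_2=0$, and choose $p_1$ with simple zeros at their squares. Then $f$ is nonzero and does not change sign on $[0,\kappa_\ell]$. Hence $\lambda\in S'$.

On the other hand, $\phi$ vanishes at the $\lfloor\ell/2\rfloor+1$ points $\kappa_\ell,\kappa_{\ell-2},\dots$, which end with $\kappa_1$ or $\kappa_0$. At these points $\psi$ is nonzero and alternates in sign. If $f$ were positive at all of them, $p_2$ would be a nonzero polynomial with at least $\lfloor\ell/2\rfloor$ zeros. This is impossible, so $\lambda\notin S$.

By Lemma 4.2, $\lambda=-\Lambda$.

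(ii) Put $\lambda=\sigma/R^2$ and rescale $[0,R]$ to $[0,1]$. The polynomial in (4.6) becomes $\prod_i(s-\sigma+R^2\alpha_i)$, which tends to $(s-\sigma)^\ell$ as $R\to0$.

By (i) and Lemma 4.2, the space $\mathcal E((s-\sigma)^\ell)$ contains a function positive on $[0,1]$ if $\sigma>-\kappa_\ell^2$. It contains no nonzero nonnegative function if $\sigma<-\kappa_\ell^2$. Both properties persist under small perturbations of the polynomial, the second by compactness of the unit sphere of initial coefficients.

Thus, for fixed $\sigma$ and small $R$, we have $\sigma/R^2\in S$ in the first case and $\sigma/R^2\notin S$ in the second. Since $S$ is a half-line, $R^2\Lambda\to\kappa_\ell^2$. ∎

## 5. Discussion and open problems

Under (O), one inequality on one ball suffices to create a waiting time. In the settings of Theorems 2.3 and 2.4, the leading term of the null control time is determined by the ball, the dynamics and the constrained quantity. Several questions remain.

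**Distinct diffusivities.** For general $D$, the law (2.1) is proved only near an eigenvector. The symmetry $t+\mathcal V$ is then lost, and we have not shown that $S$ is connected. Could some data cross a gap in $S$, and so be driven to zero faster than the staircase allows?

**The critical case.** When $\Lambda=0$, the proof of Theorem 2.3 gives $\bar T_\varepsilon\ge C^{-1}\varepsilon^{-1}$. We do not know whether this order is always attained.

**Other constraint regions.** Positive solutions define an analogue of $\Lambda$ for any region. For $\ell=1$, the Faber–Krahn inequality singles out the ball. Does it also minimize the rate, at fixed volume, for a cascade with $\ell\ge2$?

**Variable coefficients and nonlinear systems.** Our proofs rely on the scalar equation $P(\partial_t,\Delta)z=0$ and on spherical means. It would be interesting to know whether a bound on one component still forces a waiting time when the couplings depend on $x$ or on the state.
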